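# Intersections of Set-Valued Control Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued control function locates an individual's latent type in a set, and each value of the instrument would locate it in a different one. We ask whether one can condition on the intersection of these sets, although only one of them is observed. We study a continuous treatment with a linear random-coefficient first stage and an unrestricted outcome equation. Under a support condition the answer is yes, and the data reveal nothing more about outcomes. With $k$ instruments the control sets have dimension $k$, but their intersection is a line. This yields sharp bounds on structural functions in closed form. Suppose the coefficients are log-concave and one slope has a known sign. Then, however strong the confounding, the bounds for an outcome in $[0,1]$ have width less than $\sqrt{2/(\pi k)}$ plus the share of individuals whom the instruments cannot move to the dose in question. We find the optimal constant for every $k$.

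## 1 Introduction

The control function approach removes endogeneity by conditioning on the latent variable that drives treatment choice. For a continuous treatment, this variable can be recovered when it is a scalar that enters the first stage monotonically (Imbens and Newey, 2009). It cannot be recovered when individuals differ both in their baseline treatment and in their response to the instruments. Han and Kaido (2024) propose to work instead with a *set-valued control function*, the set of types consistent with the observed treatment and instruments. They list continuous treatments with random coefficients among its uses. In that case the set is a hyperplane, whose dimension grows with every instrument.

This paper asks whether the size of that set is what governs the loss of identifying power. An individual who takes dose $d$ at one instrument value would generally take it at many others, and her type lies in all the corresponding control sets. *Can the researcher condition on their intersection, and what is still lost if so?*

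The intersection is a line. Theorem 1 shows that the distribution of the outcome given the dose and this line is identified, and that the dependence between the outcome and the position along the line is completely free. Thus one scalar remains confounded, whatever the dimension of the first-stage heterogeneity. Its distribution is identified, so sorting the outcome against it gives sharp bounds (Theorem 2). The bounds involve no sensitivity parameter, and they can be finite for unbounded outcomes.

Larger control sets then turn out to come with smaller worst-case identification regions. For log-concave coefficients under a sign restriction, Theorem 3 gives the exact worst-case width for each number $k$ of instruments. It equals $\log 2$ for $k=1$ and behaves like $\sqrt{2/(\pi k)}$. Theorem 4 obtains the same rate without the sign restriction. With one instrument, we also bound the error of the Imbens–Newey formula when invertibility fails.

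This paper contributes to the literature on triangular models with multidimensional first-stage heterogeneity. Kasy (2011) shows that the usual control function fails under random coefficients. Kasy (2014) argued that monotonicity in the instrument restores point identification, and Hoderlein, Holzmann, Kasy and Meister (2017) showed that it does not. Hoderlein, Holzmann and Meister (2017) prove non-identification even for a linear outcome equation, and bound the distribution of its coefficients. Masten and Torgovitsky (2016) and Masten (2018) obtain positive results for linear outcome equations. To our knowledge, the sharp region for an unrestricted outcome equation was not known in this model, even with one instrument, nor was its contraction in $k$.

The closest antecedent of Theorem 1 is Gautier and Hoderlein (2015). For a *binary* treatment, they identify potential outcome distributions given the first-stage coefficients up to scale. Scale does not affect a binary choice, so their structural functions are point identified. With a continuous treatment, scale affects how likely an individual is to be seen at a given dose, and this is the source of our bounds.

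Rearrangement has been used for partial identification by Fan, Sherman and Shum (2014) under data combination, and by Marx (2024) and Tan, Blanchet and Syrgkanis (2026) in latent index selection models. In the latter two papers the loss comes from limited instrument variation, whereas ours persists under full support. Our proofs also use the support theorem for the Radon transform (Helgason, 1965; Strichartz, 1982), a classical crossing argument (Karlin and Novikoff, 1963; Whitt, 1985), and the thin-shell theorem of Klartag and Lehec (2025).

## 2 Setup

Let the outcome $Y$ and the scalar treatment $D$ be generated by

$$Y=\mu(D,U),\qquad D=A+B'Z. \tag{2.1}$$

Here $Z\in\mathbb R^k$ is a vector of instruments, and $V\equiv(A,B)\in\mathbb R^{k+1}$ is the latent type. The function $\mu$ is measurable with values in a closed set $\mathcal Y\subseteq\mathbb R$, and $U$ takes values in an arbitrary Polish space. We suppress covariates and write $Y(d)\equiv\mu(d,U)$.

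**Assumption 1.** $Z$ is independent of $(U,V)$.

**Assumption 2.** $Z$ has a density $f_Z$ that is positive on a connected open set $\mathcal Z$ and zero elsewhere.

**Assumption 3.** $E\log^+(1/|B|)<\infty$, and $Ee^{c|B|}<\infty$ for some $c>0$.

Assumption 1 makes $V$ a control variable and leaves its dependence with $U$ unrestricted. Assumption 3 implies $B\neq0$ almost surely. It holds whenever $V$ has a log-concave density. The set-valued control function is

$$\mathbf V(d,z)\equiv\{(a,b):a+b'z=d\}.$$

A *structure* is a pair $(F,K)$, where $F$ is the law of $V$ and $K(\cdot|d,v)$ is the law of $Y(d)$ given $V=v$. Every Markov kernel $K$ can occur: take $U=(\eta,V)$ with $\eta$ an independent uniform variable, and let $\mu(d,\eta,v)$ be the $\eta$-quantile of $K(\cdot|d,v)$. Let $P_0$ be the law of $(Y,D,Z)$. Our target is

$$\kappa(d)\equiv E[\varphi(Y(d))],$$

where $\varphi:\mathcal Y\to[0,1]$ is measurable and attains both $0$ and $1$. This covers the distributional structural function and, after rescaling, the average structural function (ASF) of a bounded outcome. We impose no continuity in $d$. All statements about doses therefore hold for Lebesgue-almost every $d$, and functions that agree almost everywhere are regarded as equal.

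Our support condition is the following.

**Definition 1 (Regular Doses).** If $k=1$ or $\mathcal Z=\mathbb R^k$, every dose is *regular*. Otherwise, $d$ is regular if $(d,z_0)$ lies outside the support of $(D,Z)$ for some $z_0\in\mathcal Z$. The set of regular doses is $\mathcal D_0$.

The last condition is an observable analog of one-sided noncompliance: near some instrument value, nobody takes a dose close to $d$. It allows all instruments to be bounded.

### 2.1 Motivating Examples

**Example 1 (Heterogeneous Responses to a Subsidy).** Let $D$ be hours of training and $Z$ a randomized subsidy, with $B>0$. Two workers may choose the same hours at the same subsidy and yet respond very differently to a change in it. If responsiveness is related to the return to training, conditioning on $F_{D|Z}(D|Z)$ does not remove selection. □

**Example 2 (Several Incentives).** Let $Z$ contain a voucher amount and a travel distance, as in the application of Han and Kaido (2024). Their treatment is binary, so setting a positive voucher coefficient to one is a normalization. For a continuous treatment it is a restriction. Corollary 1 shows that it would remove the one remaining confounder. □

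## 3 Model Prediction

Fix a dose $d$. All the hyperplanes $\mathbf V(d,z)$ pass through the point $p_d\equiv(d,0)$. For $v=(a,b)$ with $b\ne0$, define

$$\ell_d(v)\equiv\mathbb R\,(v-p_d),\qquad r_d(v)\equiv|v-p_d|.$$

Thus $\ell_d(v)$ belongs to the set $\mathcal L$ of lines through the origin of $\mathbb R^{k+1}$ other than the intercept axis. Each $\ell\in\mathcal L$ determines a hyperplane of instrument values,

$$\mathbf Z(\ell)\equiv\{z\in\mathbb R^k:(1,z)\perp\ell\}.$$

Type $v$ takes dose $d$ exactly when $z\in\mathbf Z(\ell_d(v))$. Call $\ell$ *reachable* if $\mathbf Z(\ell)$ meets $\mathcal Z$, and let $\mathcal L_0$ be the set of reachable lines.

If $\ell=\ell_d(v)$ is reachable, the vectors $(1,z)$ with $z\in\mathbf Z(\ell)\cap\mathcal Z$ span $\ell^\perp$, because $\mathcal Z$ is open. Hence

$$\bigcap_{z\in\mathcal Z:\ v\in\mathbf V(d,z)}\mathbf V(d,z)=p_d+\ell_d(v). \tag{3.1}$$

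We therefore represent the intersection by $L\equiv\ell_D(V)$, and put $R\equiv r_D(V)$. For $k\ge2$, $L$ is not in general a function of the observables.

Let $F_d$ be the law of $\ell_d(V)$. The share of individuals who never take dose $d$ is

$$q(d)\equiv1-F_d(\mathcal L_0).$$

It is zero when $\mathcal Z=\mathbb R^k$. Let $F(\cdot|d,\ell)$ be a jointly measurable version of the law of $V$ given $\ell_d(V)=\ell$. Let $\bar r(d,\ell)$ be the harmonic mean of $r_d$ under this law. Define

$$w_d(v)\equiv\frac{r_d(v)}{\bar r(d,\ell_d(v))},\qquad G(\mathrm dv|d,\ell)\equiv\frac{F(\mathrm dv|d,\ell)}{w_d(v)}, \tag{3.2}$$

$$H(\cdot|d,\ell)\equiv\int K(\cdot|d,v)\,G(\mathrm dv|d,\ell). \tag{3.3}$$

Lemma 1 in the appendix shows that $G$ and $H$ are the laws of $V$ and of $Y$ given $(D,L)=(d,\ell)$. The weight $w_d$ has mean one under $G$, so $w_D(V)=R/E[R|D,L]$.

To interpret (3.2), compare two types on the same line, one twice as far from $p_d$ as the other. They take dose $d$ at the same instrument values. The farther type passes through $d$ twice as fast as the instruments move, and so is half as likely to be observed near $d$. The weight $w_d$ undoes this selection.

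## 4 Identification

The first result says that the data contain the first stage, the outcome distribution given the intersection, and nothing else.

**Theorem 1.** *Let $(F,K)$ and $(F',K')$ satisfy Assumptions 1–3 with the same $f_Z$, and let $(F,K)$ generate $P_0$. Define $H$ and $H'$ by (3.3).*

*(i) If $(F',K')$ generates $P_0$, then $F'=F$ and, for almost every $d\in\mathcal D_0$,*

$$H'(\cdot|d,\ell)=H(\cdot|d,\ell)\quad\text{for }F_d\text{-almost every }\ell\in\mathcal L_0. \tag{4.1}$$

*(ii) If $F'=F$ and (4.1) holds for almost every $d\in\mathbb R$, then $(F',K')$ generates $P_0$.*

At regular doses, the sharp identification region for $K$ thus consists of all couplings of the identified laws $H(\cdot|d,\ell)$ and $G(\cdot|d,\ell)$, one for each reachable line. On other lines $K$ is unrestricted.

### 4.1 Structural Functions

Let $Q_\varphi(\cdot|d,\ell)$ be the quantile function of $\varphi$ under $H(\cdot|d,\ell)$. Let $Q_w(\cdot|d,\ell)$ be that of $w_d$ under $G(\cdot|d,\ell)$. Define

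$$\underline\kappa(d)\equiv\int_{\mathcal L_0}\int_0^1Q_\varphi(\tau|d,\ell)\,Q_w(1-\tau|d,\ell)\,\mathrm d\tau\,F_d(\mathrm d\ell), \tag{4.2}$$

$$\overline\kappa(d)\equiv\int_{\mathcal L_0}\int_0^1Q_\varphi(\tau|d,\ell)\,Q_w(\tau|d,\ell)\,\mathrm d\tau\,F_d(\mathrm d\ell)+q(d). \tag{4.3}$$

**Theorem 2.** *Under Assumptions 1–3, $\underline\kappa$ and $\overline\kappa$ are identified on $\mathcal D_0$. The sharp identification region for the function $\kappa$ on $\mathcal D_0$ is the set of all measurable functions lying between them.*

The bounds are sharp at all regular doses jointly, so they also give sharp bounds on contrasts between distributions of such doses that have densities. When $q(d)=0$, the independent coupling gives the value

$$\kappa^\circ(d)\equiv\int E[\varphi(Y)|D=d,L=\ell]\,F_d(\mathrm d\ell).$$

This is the estimand that treats the intersection as a valid control. It always lies between the bounds.

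**Corollary 1.** *For $d\in\mathcal D_0$, $\underline\kappa(d)=\overline\kappa(d)$ if and only if $q(d)=0$ and, for $F_d$-almost every $\ell$, either $\varphi(Y)$ or $R$ is degenerate given $(D,L)=(d,\ell)$.*

If one slope is a nonzero constant, the line determines $R$, and $q(d)=0$ gives point identification. If $V$ has a density, $R$ is nondegenerate on almost every line. Point identification then fails unless $\varphi(Y)$ is a deterministic function of the dose and the line.

**Remark 1.** At a regular dose, the bounds depend on the distribution of $Z$ only through $\mathcal L_0$. Suppose $V$ is bounded and $B_1$ is positive and bounded away from zero. Take $\mathcal Z=(-M,M)\times(-\varepsilon,\varepsilon)^{k-1}$. For $M$ large, all doses in a given bounded set are regular and have $q(d)=0$. Their bounds then equal those under $\mathcal Z=\mathbb R^k$, however small $\varepsilon$ is.

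### 4.2 The Width of the Identification Region

Let $\mathcal H$ be the set of measurable functions $h\ge0$ on $\mathbb R^{k+1}\setminus\{0\}$ that vanish outside the reachable lines and satisfy $h(tx)=h(x)/|t|$ for $t\neq0$. By Theorem 1, $E[\varphi(Y(d))h(V-p_d)]$ is point identified at regular doses for each $h\in\mathcal H$. The loss of identifying power is determined by how close such weights can come to one. Define

$$\omega(d)\equiv\min_{h\in\mathcal H}E\,|1-h(V-p_d)|. \tag{4.4}$$

**Proposition 1.** *Under Assumptions 1–3, the minimum in (4.4) is attained, and*

$$\omega(d)=q(d)+\int_{\mathcal L_0}\min_{c\ge0}\int|w_d(v)-c|\,G(\mathrm dv|d,\ell)\,F_d(\mathrm d\ell). \tag{4.5}$$

*Moreover, $\overline\kappa(d)-\underline\kappa(d)\le\omega(d)$. Equality holds if $\varphi(Y)$ is Bernoulli$(1/2)$ given $(D,L)$.*

Thus $\omega(d)$ is the largest width that a given first stage can produce.

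## 5 Applications of the Identification Results

We now evaluate $\omega$ for log-concave coefficients. This class includes normal laws, their truncations to convex sets, and uniform laws on convex bodies. Since $F$ is identified, log-concavity is refutable. It places no restriction on how outcomes depend on $V$.

### 5.1 Log-Concave Coefficients with a Sign Restriction

Call the first stage *one-sided at $d$* if $x'(V-p_d)>0$ almost surely for some $x\in\mathbb R^{k+1}$. This holds at every dose if one slope has a known strict sign. For log-concave $V$, it is also automatic when $(d,z_0)$ is outside the support of $(D,Z)$ for some $z_0\in\mathcal Z$. Indeed, $a+b'z_0-d$ then has no zero on the convex support of $V$.

Let $\Gamma_k$ be a gamma variable with shape $k$ and scale one. Let $m_k$ be its median, and let $\gamma_k$ be the quantile function of $\Gamma_k/k$.

**Theorem 3.** *Suppose Assumptions 1–2 hold, $V$ has a log-concave density, and the first stage is one-sided at $d\in\mathcal D_0$.*

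*(i) Replacing $Q_w(\cdot|d,\ell)$ by $\gamma_k$ in (4.2)–(4.3) gives valid bounds on $\kappa(d)$.*

*(ii) The sharp bounds have width at most*

$$\omega(d)\le q(d)+(1-q(d))\,c_k,\qquad c_k\equiv\frac{2\,m_k^{\,k}\,e^{-m_k}}{k!}<\sqrt{\frac2{\pi k}}.$$

*(iii) The constant $c_k$ is optimal for every $k$. If the coefficients are independent standard exponentials and $\mathcal Z=\mathbb R^k$, then $\omega(d)\ge e^{-d}c_k$ for $d>0$.*

| $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $c_k$ | 0.693 | 0.526 | 0.440 | 0.347 | 0.249 |

The reason for the contraction is geometric. The intersection reveals all ratios among the coordinates of $V-p_d$. In high dimension, the direction of a log-concave vector nearly determines its length, so the remaining confounder has little room to vary.

**Remark 2.** When $q=0$, the proof of Theorem 2 applies unchanged to unbounded $\varphi$, provided (4.3) is finite for $|\varphi|$. The proof of Theorem 3 shows that $w_d$ has variance at most $1/k$ under $G$. By (B.1) below and the Cauchy–Schwarz inequality,

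$$|\kappa(d)-\kappa^\circ(d)|\le\frac1{\sqrt k}\int\operatorname{sd}(\varphi(Y)|D=d,L=\ell)\,F_d(\mathrm d\ell).$$

### 5.2 One Instrument and the Conventional Control Function

In Example 1 the line is observed, and $w_D(V)=B/E[B|D,Z]$. The sharp bounds sort the outcome against the first-stage slope within each cell of $(D,Z)$. Under log-concavity, valid bounds require only the conventional control variable $V^*\equiv F_{D|Z}(D|Z)$.

**Corollary 2.** *Suppose Assumptions 1–2 hold, $k=1$, $B>0$, $V$ has a log-concave density, and $q(d)=0$. Let $Q(\tau|d,u)$ be the $\tau$-quantile of $\varphi(Y)$ given $D=d$ and $V^*=u$. Then $\kappa^\circ(d)=\int_0^1\!\int_0^1Q(\tau|d,u)\,\mathrm d\tau\,\mathrm du$, which is the Imbens–Newey estimand, and*

$$\int_0^1\!\!\int_0^1Q(\tau|d,u)\log\frac1\tau\,\mathrm d\tau\,\mathrm du\ \le\ \kappa(d)\ \le\ \int_0^1\!\!\int_0^1Q(\tau|d,u)\log\frac1{1-\tau}\,\mathrm d\tau\,\mathrm du.$$

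*For binary $Y$, with $p=p(u)\equiv P(Y=1|D=d,V^*=u)$, this reads*

$$\int_0^1[p+(1-p)\log(1-p)]\,\mathrm du\ \le\ \mathrm{ASF}(d)\ \le\ \int_0^1[p-p\log p]\,\mathrm du.$$

The length of the last interval is the average conditional entropy of $Y$. The Imbens–Newey estimand errs by at most $1/e$.

### 5.3 Coefficients without a Sign Restriction

Without a sign restriction, a line can carry mass on both sides of $p_d$, and the argument for Theorem 3 no longer applies. The rate nevertheless survives. Let $\Sigma$ be the covariance matrix of $V$, and put $\Delta(d)\equiv|\Sigma^{-1/2}(E[V]-p_d)|$.

**Theorem 4.** *Suppose Assumptions 1–2 hold, $k\ge2$, and $V$ has a log-concave density. There is a universal constant $C$ such that, for $d\in\mathcal D_0$,*

$$\omega(d)\le q(d)+\frac{C}{\sqrt{k+\Delta(d)^2}}.$$

*If $V$ is normal, then also $\omega(d)\ge\frac1{12}\,(2k+2+\Delta(d)^2)^{-1/2}$.*

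For normal coefficients and full support, $\omega(d)$ therefore has exact order $(k+\Delta(d)^2)^{-1/2}$. Many instruments and a nearly homogeneous nonzero slope are substitutes.

**Remark 3.** Some restriction on $F$ is needed, because a common scale factor defeats any number of instruments. Let $V=S\tilde V$, with $\tilde V$ standard normal and $S$ independent and uniform on $\{1,2\}$. Since $|1-t|+|1-t/2|\ge1/2$, every $h\in\mathcal H$ satisfies $E\min\{1,|1-h(V)|\}\ge1/4$. The total variation distance between $V$ and $V-p_d$ is at most $|d|/\sqrt{2\pi}$. Hence $\omega(d)\ge1/4-|d|/\sqrt{2\pi}$ for every $k$.

## 6 Concluding Remarks

With a continuous treatment and random coefficients, the dimension of the set-valued control function overstates what is lost. Variation in the instruments lets the researcher condition on the intersection of the control sets. Among individuals who can be moved to a dose, only the speed at which they pass through it remains confounded.

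Two questions are left open. First, we do not characterize the region at doses that are not regular, where the inversion behind Theorem 1 can fail (Remark 4). Second, our results concern identification only. Recovering $F$ and $H$ is an ill-posed problem, so the gains from more instruments must be weighed against sampling error. The bounds in Corollary 2 require no such inversion.

## References

Beran, R. and P. W. Millar (1994). Minimum distance estimation in random coefficient regression models. *Annals of Statistics* 22.

Cambanis, S., G. Simons and W. Stout (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36.

Fan, Y., R. Sherman and M. Shum (2014). Identifying treatment effects under data combination. *Econometrica* 82.

Gautier, E. and S. Hoderlein (2015). A triangular treatment effect model with random coefficients in the selection equation. arXiv:1109.0362.

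Han, S. and H. Kaido (2024). Set-valued control functions. arXiv:2403.00347.

Helgason, S. (1965). The Radon transform on Euclidean spaces, compact two-point homogeneous spaces and Grassmann manifolds. *Acta Mathematica* 113.

Hoderlein, S., H. Holzmann, M. Kasy and A. Meister (2017). Corrigendum: Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies* 84.

Hoderlein, S., H. Holzmann and A. Meister (2017). The triangular model with random coefficients. *Journal of Econometrics* 201.

Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

Karlin, S. and A. Novikoff (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* 13.

Kasy, M. (2011). Identification in triangular systems using control functions. *Econometric Theory* 27.

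Kasy, M. (2014). Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies* 81.

Klartag, B. and J. Lehec (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Lovász, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30.

Marx, P. (2024). Sharp bounds in the latent index selection model. *Journal of Econometrics* 238.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies* 85.

Masten, M. A. and A. Torgovitsky (2016). Identification of instrumental variable correlated random coefficients models. *Review of Economics and Statistics* 98.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Strichartz, R. S. (1982). Radon inversion: variations on a theme. *American Mathematical Monthly* 89.

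Tan, J., J. Blanchet and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability* 22.

## Appendix A Comparison with the Containment Inequalities

The containment inequalities of Han and Kaido (2024) apply to much more general selection processes than (2.1). They restrict the outcome distribution at each $(d,z)$ separately, and do not use that $V$ has the same law at every $z$.

With an unrestricted outcome equation, they are uninformative in our model. Let $Y$ be binary, let $\mu(d,u)=u$, and let $U$ indicate that $\lfloor|V|\rfloor$ is even. Every hyperplane $\mathbf V(d,z)$ contains types with $U=0$ and types with $U=1$. The predicted outcome set is therefore $\{0,1\}$, all the inequalities hold, and the resulting interval for the ASF is $[0,1]$. Our bounds come from linking the control sets across instrument values.

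## Appendix B Proofs

For $\ell\in\mathcal L$, let $s=(s_0,s_1)\in\mathbb R\times\mathbb R^k$ be a unit vector in $\ell$, and define

$$\mathcal Rg(\ell)\equiv\frac1{|s_1|}\int_{\mathbf Z(\ell)}g.$$

Integrals over hyperplanes are with respect to surface measure, which is a point mass when $k=1$. We write $C_c(\mathcal Z)$ for the continuous functions with compact support in $\mathcal Z$. Lemmas 1 and 2 are proved in Section B.2.

### B.1 Proofs of Theorems 1–4 and Proposition 1

**Proof of Theorem 1.** Let $S\subseteq\mathcal Y$ and $I\subseteq\mathbb R$ be Borel sets, and let $g\ge0$ vanish outside $\mathcal Z$. Lemma 1 and (3.2)–(3.3) give

$$E\Big[1_S(Y)1_I(D)\frac{g(Z)}{f_Z(Z)}\Big]=\int_I\int_{\mathcal L_0}\mathcal Rg(\ell)\,\frac{H(S|d,\ell)}{\bar r(d,\ell)}\,F_d(\mathrm d\ell)\,\mathrm dd. \tag{$*$}$$

The left sides determine $P_0$, which proves (ii).

For (i), we first identify $F$ by a standard argument (Beran and Millar, 1994; Masten, 2018). The data determine $\Phi(t,x)\equiv Ee^{itA+ix'B}$ for $x\in t\mathcal Z$. This set is open when $t\ne0$, and $\Phi(t,\cdot)$ is real analytic by Assumption 3. So $\Phi$ is determined for $t\neq0$, and everywhere by continuity. Thus $F'=F$.

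Next, fix $S=\mathcal Y\cap(-\infty,y]$ with $y$ rational, and put

$$\sigma_d(\mathrm d\ell)\equiv\frac{H(S|d,\ell)-H'(S|d,\ell)}{\bar r(d,\ell)}\,F_d(\mathrm d\ell).$$

Its total variation is at most $E[1/r_d(V)]$, which is finite for almost every $d$ by Lemma 1. For each $g\in C_c(\mathcal Z)$, $(*)$ gives $\int\mathcal Rg\,\mathrm d\sigma_d=0$ for almost every $d$.

If $g$ is supported in $\{|z|\le\rho\}$, then $\mathcal Rg(\ell)=0$ unless $|s_1|\ge(1+\rho^2)^{-1/2}$. Hence $\sup|\mathcal Rg|\le C_\rho\sup|g|$. Using a countable dense family of test functions on each set of a compact exhaustion of $\mathcal Z$, we obtain one null set of doses that serves for all $g$ and $y$.

We now apply Lemma 2. If $k=1$ or $\mathcal Z=\mathbb R^k$, its condition (a) or (b) holds. Otherwise, for $d\in\mathcal D_0$ there is a ball $O\subseteq\mathcal Z$ such that $\{d\}\times O$ misses the support of $(D,Z)$. By independence, that support contains $(a+b'z,z)$ for all $z\in\mathcal Z$ and $(a,b)\in\operatorname{supp}F$. So $\mathbf Z(\ell)$ misses $O$ for $F_d$-almost every $\ell$, and condition (c) holds. In all cases $|\sigma_d|(\mathcal L_0)=0$. Varying $y$ gives (4.1). ∎

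**Proof of Theorem 2.** Theorem 1 identifies every term in (4.2)–(4.3). By (3.2),

$$E[\varphi(Y(d))\,|\,\ell_d(V)=\ell]=\iint\varphi(y)\,w_d(v)\,K(\mathrm dy|d,v)\,G(\mathrm dv|d,\ell). \tag{B.1}$$

Under the measure on the right, $\varphi$ and $w_d$ have quantile functions $Q_\varphi$ and $Q_w$. The rearrangement inequality (Cambanis, Simons and Stout, 1976) places the mean of their product between $\int_0^1Q_\varphi(\tau)Q_w(1-\tau)\,\mathrm d\tau$ and $\int_0^1Q_\varphi(\tau)Q_w(\tau)\,\mathrm d\tau$. Unreachable lines contribute between $0$ and $q(d)$. So the bounds are valid.

For sharpness, fix $d\in\mathcal D_0$ and $v$ with $\ell=\ell_d(v)\in\mathcal L_0$. Let $M$ be the distribution function of $w_d$ under $G(\cdot|d,\ell)$. Define $\overline K(\cdot|d,v)$ as the law of the following draw.

1. Draw $T$ uniformly from the possibly degenerate interval $[M(w_d(v)-),M(w_d(v))]$.
2. Draw $y$ from $H(\cdot|d,\ell)$ conditional on $\varphi(y)=Q_\varphi(T|d,\ell)$.

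All conditional laws can be chosen jointly measurable, since the spaces are standard Borel. When $v\sim G(\cdot|d,\ell)$, the variable $T$ is uniform and $w_d(v)=Q_w(T|d,\ell)$ almost surely. Hence $y\sim H(\cdot|d,\ell)$, and (B.1) attains its upper bound.

On unreachable lines, let $\overline K$ be a point mass at a value where $\varphi=1$. For $d\notin\mathcal D_0$, let $\overline K=K$. Define $\underline K$ in the same way, using $1-T$ and a value where $\varphi=0$. These kernels satisfy (4.1) for almost every $d\in\mathbb R$, and they yield $\overline\kappa$ and $\underline\kappa$ on $\mathcal D_0$.

For any measurable $\lambda:\mathbb R\to[0,1]$, the kernel $\lambda(d)\overline K+(1-\lambda(d))\underline K$ also satisfies (4.1). It generates $P_0$ by Theorem 1(ii), and it yields $\lambda\overline\kappa+(1-\lambda)\underline\kappa$. Every measurable function between the bounds has this form. ∎

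**Proof of Proposition 1.** The functions $h\in\mathcal H$ are exactly those of the form $h(v-p_d)=c(\ell_d(v))/w_d(v)$, with $c\ge0$ measurable and zero outside $\mathcal L_0$. By (3.2),

$$\int|1-c/w_d|\,\mathrm dF(\cdot|d,\ell)=\int|w_d-c|\,\mathrm dG(\cdot|d,\ell).$$

The median $c=Q_w(1/2|d,\ell)$ minimizes the right side. This proves (4.5) and attainment.

A reachable line contributes to $\overline\kappa-\underline\kappa$ the amount

$$\int_{1/2}^1\big[Q_\varphi(\tau)-Q_\varphi(1-\tau)\big]\big[Q_w(\tau)-Q_w(1-\tau)\big]\,\mathrm d\tau. \tag{B.2}$$

The first factor lies in $[0,1]$, and equals one in the Bernoulli$(1/2)$ case. The second is nonnegative and integrates to the mean absolute deviation of $w_d$ about its median. ∎

**Proof of Theorem 3.** Let $f$ be the density of $V$. By one-sidedness, almost every line carries mass on only one half-line $\{p_d+rs:r>0\}$. In polar coordinates, $r_d$ has density proportional to $r^kf(p_d+rs)$ under $F(\cdot|d,\ell)$. Under $G(\cdot|d,\ell)$, its density is therefore proportional to

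$$r^{k-1}f(p_d+rs). \tag{B.3}$$

Let $f_w$ be the density of $w_d$ under $G(\cdot|d,\ell)$, and let $f_0(t)\propto t^{k-1}e^{-kt}$ be that of $\Gamma_k/k$. Both have mean one, so $f_w-f_0$ integrates every affine function to zero. By (B.3), $f_w/f_0$ is log-concave on $(0,\infty)$. Thus $\{f_w\ge f_0\}$ is an interval, with endpoints $t_1\le t_2$.

Suppose the two densities differ on a set of positive measure. Then $t_1<t_2$. Also $t_1>0$ and $t_2<\infty$, since otherwise some nonzero affine function would have a nonnegative product with $f_w-f_0$, with positive integral. For convex $\psi$, let $\psi_0$ be the affine function that agrees with $\psi$ at $t_1$ and $t_2$. Then $(\psi-\psi_0)(f_w-f_0)\le0$ everywhere. Integrating gives

$$\int\psi(w_d)\,\mathrm dG(\cdot|d,\ell)\le E\,\psi(\Gamma_k/k). \tag{B.4}$$

This also holds trivially if the densities agree.

(i) We have $\int_\tau^1Q_w=\min_c\{c(1-\tau)+\int(w_d-c)_+\,\mathrm dG\}$, and likewise for $\gamma_k$. So (B.4) gives $\int_\tau^1Q_w\le\int_\tau^1\gamma_k$ for every $\tau$. The function $Q_\varphi$ is almost everywhere a nonnegative mixture of indicators of intervals $(\tau,1)$. Hence $\int Q_\varphi Q_w\le\int Q_\varphi\gamma_k$, which gives the upper bound. The lower bound follows by replacing $\varphi$ with $1-\varphi$.

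(ii) Apply (B.4) with $\psi(t)=|t-m_k/k|$, and use (4.5). Since $P(\Gamma_{k+1}>m)=P(\Gamma_k>m)+m^ke^{-m}/k!$,

$$\frac{E|\Gamma_k-m_k|}{k}=2P(\Gamma_{k+1}>m_k)-1=c_k.$$

The last inequality in (ii) follows from $m^ke^{-m}\le k^ke^{-k}$ and $k!>\sqrt{2\pi k}\,k^ke^{-k}$.

(iii) Let $d>0$. Up to a null set, $\ell_d(V)$ meets the open positive orthant exactly when $A>d$. This event has probability $e^{-d}$. On such lines, (B.3) is proportional to $r^{k-1}e^{-\beta r}$ for some $\beta>0$. So $w_d$ has the law of $\Gamma_k/k$, and the integrand of (4.5) equals $c_k$. ∎

**Proof of Theorem 4.** We use three known facts.

- If $X_0\in\mathbb R^n$ is log-concave with mean zero and identity covariance, then $\operatorname{Var}(|X_0|^2)\le C_0n$ for a universal $C_0$ (Klartag and Lehec, 2025, Theorem 1.1).
- Marginals of log-concave functions are log-concave (Prékopa's theorem).
- Log-concave densities on $\mathbb R^3$ with identity covariance are bounded by a universal constant (Lovász and Vempala, 2007, Section 5).

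Below, $C_1,\dots,C_4$ are universal constants.

*Upper bound.* Put $n=k+1$, $X=\Sigma^{-1/2}(V-p_d)$, $N=|X|$, and $c^2=E[N^2]=n+\Delta^2$. Take $h(x)=c/|\Sigma^{-1/2}x|$ on reachable lines. By (4.4) and the Cauchy–Schwarz inequality,

$$\omega(d)\le q(d)+E|1-c/N|\le q(d)+\big(E(N-c)^2\big)^{1/2}\big(E[N^{-2}]\big)^{1/2}. \tag{B.5}$$

With $X_0=X-E[X]$, we have $N^2=|X_0|^2+2E[X]'X_0+\Delta^2$. So $\operatorname{sd}(N^2)\le\sqrt{C_0n}+2\Delta\le C_1c$. Since $|N-c|\le|N^2-c^2|/c$, it follows that $E(N-c)^2\le C_1^2$.

Put $a=2C_1$. If $c<4a$, the claim follows from $\omega\le1$. So assume $c\ge4a$.

The function $\Psi(t)\equiv P(N\le t)$ is log-concave by Prékopa's theorem. Chebyshev's inequality gives $\Psi(c-a)\le1/4$ and $\Psi(c+a)\ge3/4$. Log-concavity then gives $\Psi(t)\le3^{-(c-a-t)/(2a)}$ for $t\le c-a$. In particular, $\Psi(c/2)\le3^{-c/(8a)}$. Projecting $X$ on three coordinates also gives $\Psi(t)\le C_2t^3$.

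For $t\le c/2$ we thus have $\Psi(t)\le(C_2t^3)^{5/6}\Psi(c/2)^{1/6}$. Consequently,

$$E[N^{-2}]=\int_0^\infty2t^{-3}\Psi(t)\,\mathrm dt\le\frac4{c^2}+C_3\sqrt c\;3^{-c/(48a)}\le\frac{C_4}{c^2}.$$

Substituting in (B.5) proves the upper bound.

*Lower bound.* Let $W=V-p_d$ be normal, and let $h$ attain (4.4). Put $\varepsilon=(2n+\Delta^2)^{-1/2}$, $\lambda=1+\varepsilon$, and $S=\{x:|1-h(x)|<\varepsilon/3\}$. Markov's inequality gives $P(W\in S)\ge1-3\omega/\varepsilon$. If $x\in S$, then

$$h(\lambda x)<\frac{1+\varepsilon/3}{1+\varepsilon}\le1-\frac\varepsilon3,$$

so $\lambda x\notin S$. The total variation distance between $W$ and $\lambda W$ is therefore at least $1-6\omega/\varepsilon$.

The Kullback–Leibler divergence of the law of $\lambda W$ from that of $W$ is

$$\tfrac n2(\lambda^2-1-2\log\lambda)+\tfrac12\varepsilon^2\Delta^2\le\tfrac12\varepsilon^2(2n+\Delta^2)=\tfrac12.$$

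By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\omega\ge\varepsilon/12$. ∎

### B.2 Lemmas

**Lemma 1.** *Suppose Assumptions 1–3 hold. Then $E[1/r_d(V)]<\infty$ for almost every $d$. For measurable $\psi,g\ge0$, with $g$ vanishing outside $\mathcal Z$,*

$$E\Big[\psi(Y,D,V)\frac{g(Z)}{f_Z(Z)}\Big]=\iiint\psi(y,d,v)\,\frac{\mathcal Rg(\ell_d(v))}{r_d(v)}\,K(\mathrm dy|d,v)\,F(\mathrm dv)\,\mathrm dd. \tag{B.6}$$

*The laws of $V$ and of $Y$ given $(D,L)$ are $G$ and $H$.*

**Proof.** For $v=(a,b)$ and $M>0$,

$$\int_{-M}^Mr_d(v)^{-1}\,\mathrm dd\le2\operatorname{arcsinh}(M/|b|).$$

The right side is $F$-integrable by Assumption 3, which proves the first claim.

Given $(V,Z)=(v,z)$, the law of $Y$ is $K(\cdot|a+b'z,v)$ by Assumption 1. Integrate over $z$ along the level sets of $a+b'z$. The level set for the value $d$ receives weight $|b|^{-1}\int_{\mathbf Z(\ell_d(v))}g$. Since $|b|=r_d(v)|s_1|$, this gives (B.6).

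Now take $g=f_Z$. The factor $\mathcal Rf_Z$ depends on $v$ only through $\ell_d(v)$, so it cancels on conditioning on $(D,L)$. What remains is $F(\cdot|d,\ell)$ reweighted by $1/r_d$, which is $G$. Mixing $K$ over $G$ gives $H$. ∎

The next lemma adapts classical uniqueness and support theorems to measures on hyperplanes. Case (c) follows the moment argument of Strichartz (1982).

**Lemma 2.** *Let $\mathcal Z$ be open and connected. Let $\sigma$ be a finite signed measure on $\mathcal L$ with $\int\mathcal Rg\,\mathrm d\sigma=0$ for all $g\in C_c(\mathcal Z)$. Suppose that (a) $k=1$, or (b) $\mathcal Z=\mathbb R^k$, or (c) some open ball in $\mathcal Z$ is missed by $\mathbf Z(\ell)$ for $|\sigma|$-almost every $\ell$. Then $|\sigma|(\mathcal L_0)=0$.*

**Proof.** (a) Here $\mathcal Rg(\ell)=g(-s_0/s_1)/|s_1|$, and $\ell\mapsto-s_0/s_1$ is one-to-one. The image of $|s_1|^{-1}\sigma$ under this map is locally finite and vanishes on $\mathcal Z$.

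(b) Fix $z_0\in\mathbb R^k$. Let $t(\ell)=|s_0+s_1'z_0|/|s_1|$ be the distance from $z_0$ to $\mathbf Z(\ell)$. For $g(z)=e^{-\lambda|z-z_0|^2}$ with $\lambda>0$,

$$\mathcal Rg(\ell)=(\pi/\lambda)^{(k-1)/2}\,|s_1|^{-1}e^{-\lambda t(\ell)^2}.$$

This is bounded, because $|s_1|^{-1}\le1+|z_0|+t(\ell)$. By monotone convergence, it has the same integral under the positive and negative parts $\sigma^+$ and $\sigma^-$. By uniqueness of Laplace transforms, $|s_1|^{-1}\sigma^+$ and $|s_1|^{-1}\sigma^-$ have the same image under $t$. Integrating $t$ against both gives

$$\int|s_0+s_1'z_0|\,\mathrm d\sigma=0.$$

By homogeneity and continuity, $\int|s'x|\,\mathrm d\sigma=0$ for all $x\in\mathbb R^{k+1}$. An even finite signed measure on the sphere with this property is zero (injectivity of the cosine transform; Schneider, 2014, Section 3.5). Hence $\sigma=0$.

(c) Let $\mathcal Z_1$ be the set of points of $\mathcal Z$ that have a neighborhood missed by $|\sigma|$-almost every $\mathbf Z(\ell)$. It is open and nonempty. We claim that if $z_0\in\mathcal Z_1$ and the open ball of radius $\rho$ about $z_0$ lies in $\mathcal Z$, then this ball lies in $\mathcal Z_1$.

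Put $\alpha=s_0+s_1'z_0$ and $\xi=-s_1/\alpha$, so that $\mathbf Z(\ell)=\{z_0+x:\xi'x=1\}$. The map $\ell\mapsto\xi$ is one-to-one where defined. Since $z_0\in\mathcal Z_1$, it is defined and bounded $|\sigma|$-almost everywhere. The function $1/|\alpha|\le1+(1+|z_0|)|\xi|$ is then bounded as well. So the image $\tilde\sigma$ of $|\alpha|^{-1}\sigma$ under $\xi$ is a finite signed measure with compact support.

For continuous $g$ with compact support in $\{|x|<\rho\}$, let $J_g(t,\xi)=|\xi|^{-1}\int_{\{\xi'x=t\}}g$. The hypothesis says that $\int J_g(1,\xi)\,\mathrm d\tilde\sigma=0$. For $t\ge1$ we have

$$J_g(t,\xi)=t^{k-1}J_{g(t\,\cdot)}(1,\xi),$$

and $g(t\,\cdot)$ is supported in the same ball. Therefore $\int J_g(t,\xi)\,\mathrm d\tilde\sigma=0$ for all $t\ge1$.

Let $\chi$ be smooth and zero on $(-\infty,1]$. Multiply by $\chi(t)$ and integrate over $t$. Fubini's theorem gives $\iint\chi(\xi'x)g(x)\,\mathrm dx\,\mathrm d\tilde\sigma=0$. Since $g$ is arbitrary,

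$$\int\chi(\xi'x)\,\tilde\sigma(\mathrm d\xi)=0\qquad\text{for }|x|<\rho. \tag{B.7}$$

For a multi-index $j$, apply (B.7) to the $|j|$-fold antiderivative of $\chi$ that vanishes on $(-\infty,1]$. Taking the derivative $\partial_x^j$ gives

$$\int\xi^j\chi(\xi'x)\,\tilde\sigma(\mathrm d\xi)=0.$$

A compactly supported signed measure whose moments all vanish is zero. Choosing $\chi>0$ on $(1,\infty)$ yields $|\tilde\sigma|\{\xi:\xi'x>1\}=0$ for every $|x|<\rho$. A countable union gives $|\tilde\sigma|\{|\xi|>1/\rho\}=0$. So almost every $\mathbf Z(\ell)$ is at distance at least $\rho$ from $z_0$, which proves the claim.

The claim implies that $\mathcal Z_1$ is relatively closed in $\mathcal Z$. By connectedness, $\mathcal Z_1=\mathcal Z$. Covering $\mathcal Z$ by countably many of the neighborhoods that define $\mathcal Z_1$ gives $|\sigma|(\mathcal L_0)=0$. ∎

**Remark 4.** The lemma fails if (a)–(c) are dropped. Let $k\ge2$ and $\mathcal Z=\{|z|<1\}$. Give the hyperplanes $\{z:u'z=t\}$, for $|u|=1$ and $|t|<1$, the signed density $|s_1|(u_1^2-u_2^2)$. Integrating over $t$ first gives $\int\mathcal Rg\,\mathrm d\sigma=\int g\,\mathrm dz\int(u_1^2-u_2^2)\,\mathrm du=0$ for every $g\in C_c(\mathcal Z)$.

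### B.3 Proofs of Corollaries

**Proof of Corollary 1.** The width equals $q(d)$ plus the integral of (B.2) over $\mathcal L_0$. Both factors in (B.2) are nonnegative and nondecreasing on $(1/2,1)$. So (B.2) is zero exactly when one of them vanishes identically, that is, when the corresponding law is degenerate. ∎

**Proof of Corollary 2.** Identify $\ell_d(v)$ with the point $z=(d-a)/b$. Then $L$ corresponds to $Z$. Since $B>0$ and $V$ has a density, $F_d$ has the continuous distribution function

$$P(A+Bz\ge d)=1-F_{D|Z}(d|z),\qquad z\in\mathcal Z.$$

As $q(d)=0$, the map $z\mapsto u=F_{D|Z}(d|z)$ carries $F_d$ to the uniform law on $[0,1]$. It is one-to-one outside an $F_d$-null set. So conditioning on $(D,L)$ is equivalent to conditioning on $(D,V^*)$, which gives the formula for $\kappa^\circ$.

The bounds follow from Theorem 3(i) with $\gamma_1(\tau)=-\log(1-\tau)$. For binary $Y$, $Q(\tau|d,u)=1\{\tau>1-p(u)\}$, and integrating over $\tau$ gives the last display. ∎
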